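# Limits of the Multi-Kernel SVM with One Hilbert Norm per Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The functional Lasso-type SVM of Lv, Wang, Liu and Liu uses two norms for each kernel, one in the penalty and one in a unit-ball constraint. Under a Bernstein condition with parameter one, its excess hinge risk has order $n^{-1/(1+\tau)}$, where $\tau\in(0,1)$ measures the complexity of the kernels. We ask what can be achieved with a single Hilbert norm per kernel, designed freely from that kernel's unlabeled features. We assume Bernstein, sup-norm and correlation conditions, fixed sparsity $s\ge3$, and polynomially many kernels $M\ge\sqrt n$.

Up to logarithmic factors, the best worst-case rate of a Lasso-type penalty is $n^{-(2+\tau)/(2+4\tau)}$, which is slower for every $\tau$. Symmetric, monotone, convex functions of the norms can recover the exponent $1/(1+\tau)$ if and only if $\tau\ge1/2$. For $\tau<1/2$, their best exponent is $(2+2\tau)/(2+5\tau)$. The lower bounds hold even when an oracle chooses how to combine the norms after seeing the data.

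## 1 Introduction

Multiple kernel learning (MKL) fits a sum $f=\sum_{m=1}^Mf_m$, where $f_m$ lies in the reproducing kernel Hilbert space (RKHS) of a kernel $K_m$. Its classical form [2, 3] penalizes the sum of the RKHS norms. For classification with an $s$-sparse target, Lv et al. [1] analyze

$$\min_{\|f_m\|_{K_m}\le1,\ m\le M}\ \frac1n\sum_{i=1}^n\big(1-Y_if(X_i)\big)_++\sum_{m=1}^M\lambda_m\sqrt{\|f_m\|_n^2+\gamma_m\|f_m\|_{K_m}^2}.\tag{1}$$

When the Bernstein parameter is one and the eigenvalues decay like $j^{-1/\tau}$, their excess risk bound has order $s(n^{-1/(1+\tau)}+\log M/n)$.

Each square root in (1) is a Hilbert norm. Without the constraint, (1) is therefore classical MKL run on modified kernels. It would be useful to drop the constraint, since ordinary MKL solvers would then apply and no radius would be needed. One might compensate by retuning, by modifying the kernels in another way, or by passing to $\ell_p$ or elastic-net MKL. We determine how far these options can go.

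| Method | Exponent of $1/n$ | $\tau=1/4$ |
|---|---|---|
| Best Lasso-type penalty, one norm per kernel | $\alpha_1=\frac{2+\tau}{2+4\tau}$ | $3/4$ |
| Best symmetric monotone convex penalty, one norm per kernel, $\tau<1/2$ | $\alpha_2=\frac{2+2\tau}{2+5\tau}$ | $10/13$ |
| Estimator (1), two norms per kernel | $\alpha_*=\frac1{1+\tau}$ | $4/5$ |

For the first two rows we prove lower bounds and give estimators that match them up to logarithms. For $\tau\ge1/2$ we give a one-norm elastic net with exponent $\alpha_*$.

**Related work.** The square-root penalty is due to Meier, van de Geer and Bühlmann [4]. Their theory adds a squared roughness term or assumes bounded roughness of the fit. The optimal rates in [5, 6, 7] also use two norms per kernel. Raskutti et al. [6] note that it is unclear whether the bounds for earlier penalties are sharp.

For least squares, one norm suffices: the group Lasso on a truncated basis attains the usual nonparametric rate up to a logarithm [8]. Our lower bounds cover truncation, so they depend on the loss. The Bernstein condition allows the hinge risk to have a corner at its minimizer, and a truncation error then costs its size instead of its square. A similar cost appears in the upper bounds of [9] for a single kernel.

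Lower bounds for classes of sparse penalties were proved in [10] using ill-conditioned designs. Our design is well conditioned. Our use of noise to force a large penalty is related to the noise barrier of Bellec [11]. We know of no earlier lower bound for the multi-kernel SVM that allows the norms to be redesigned.

## 2 Preliminaries and Algorithms

Let $(X_i,Y_i)_{i\le n}$ be i.i.d. with $Y_i\in\{\pm1\}$. Write $\mathcal E(f)=\mathbb E(1-Yf(X))_+$ and let $\mathcal E_n$ be its empirical version. The population and empirical $L_2$ norms are $\|\cdot\|_2$ and $\|\cdot\|_n$. Unmarked norms are Euclidean or operator norms.

Each $K_m$ has a separable RKHS $\mathcal H_m$. The operators $T_m,\hat T_m$ on $\mathcal H_m$ are defined by $\langle g,T_mg\rangle_{K_m}=\|g\|_2^2$ and $\langle g,\hat T_mg\rangle_{K_m}=\|g\|_n^2$. We use the same letter for a tuple $(f_m)$ and its sum.

A **norm rule** assigns to each $m$ a subspace of $\mathcal H_m$ and a Hilbert norm $\|\cdot\|_{(m)}$ on it. The assignment may depend measurably on $n$, $m$, the kernels, the law of $K_m(X,\cdot)$, and the features $K_m(X_1,\cdot),\dots,K_m(X_n,\cdot)$.

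A function $\Omega:[0,\infty)^M\to\mathbb R$ is **admissible** if it is convex, nondecreasing in each coordinate, and invariant under permutations. We study

$$\hat f\in\arg\min_f\ \mathcal E_n(f)+\Omega\big(\|f_1\|_{(1)},\dots,\|f_M\|_{(M)}\big),\tag{2}$$

where each $f_m$ ranges over its subspace. The penalty is of **Lasso type** if $\Omega(t)=\lambda\sum_mt_m$ with $\lambda\ge0$.

Label-free weights can be absorbed into the norms. Thus (2) includes $\ell_1$, $\ell_p$ and elastic-net MKL, the group Lasso on truncated bases, and (1) without its constraint.

## 3 Main Results

Fix $\tau\in(0,1)$ and $c_0\ge1$.

**Condition A (sparsity and Bernstein condition).** There is $f^*=\sum_{m\in S}f_m^*$, with $|S|\le s$ and $\|f_m^*\|_{K_m}\le1$, such that for all $f\in\mathcal H_1+\dots+\mathcal H_M$,
$$\min\{1,\|f-f^*\|_2^2\}\le c_0\big(\mathcal E(f)-\mathcal E(f^*)\big).$$

**Condition B (sup-norm condition).** For all $m$ and $g\in\mathcal H_m$, $\|g\|_\infty\le c_0\|g\|_2^{1-\tau}\|g\|_{K_m}^\tau$.

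**Condition C (correlation condition).** For all $g_m\in\mathcal H_m$, $\sum_{m\in S}\|g_m\|_2^2\le c_0\|\sum_{m=1}^Mg_m\|_2^2$.

These are versions of the conditions in [1]. Condition A is localized because a Lipschitz risk cannot grow quadratically on a whole linear space. Condition B implies that the kernels are bounded by a constant, which we do not normalize to one, and that their eigenvalues are $O(j^{-1/\tau})$. Condition C is imposed without a cone restriction.

**Theorem 1 (lower bounds).** For each $\tau\in(0,1)$ there are $c_0,c,n_0>0$ such that the following holds for all $n\ge n_0$, all $M\ge\sqrt n$ and every norm rule.

(a) There are kernels and a distribution satisfying Conditions A–C with $s=3$ such that, with probability at least $1/20$, every solution of (2) for every Lasso-type $\Omega$ satisfies
$$\mathcal E(\hat f)-\mathcal E(f^*)\ge c\,n^{-(2+\tau)/(2+4\tau)}.$$

(b) If $\tau<1/2$, there are kernels and a distribution satisfying Conditions A–C with $s=3$ such that, with probability at least $1/20$, every solution of (2) for every admissible $\Omega$ satisfies
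$$\mathcal E(\hat f)-\mathcal E(f^*)\ge c\,n^{-(2+2\tau)/(2+5\tau)}.$$

Each bound holds simultaneously over $\Omega$, so it covers any choice of $\Omega$ by cross-validation. The kernels in the proof have finite rank and depend on $n$.

For the upper bounds, given an exponent $\alpha$, put
$$\varepsilon=\frac{\log^2M}{n},\qquad r=\varepsilon^\alpha,\qquad\gamma=(\varepsilon/r)^{1/\tau},$$
and use the norm rule
$$\|g\|_{(m)}^2=r^2\|g\|_{K_m}^2+\varepsilon\,\langle g,\hat T_m^{1-\tau}g\rangle_{K_m}.\tag{3}$$
The second term is an empirical version of the norm of a fractional power of the kernel [12]. For $g=\sum_ia_iK_m(X_i,\cdot)$ with Gram matrix $\mathbf K_m$, it equals $\varepsilon n^{\tau-1}a^\top\mathbf K_m^{2-\tau}a$.

**Theorem 2 (upper bounds).** Assume Conditions A–C and $M\ge\max\{3,\sqrt n\}$. There are $\lambda,C$, depending only on $\tau$ and $c_0$, such that if $Csr\le1$, then
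$$\mathcal E(\hat f)-\mathcal E(f^*)\le Cs\Big(\frac{\log^2M}{n}\Big)^{\alpha}$$
with probability at least $1-2M^{-2}$ in each of the following cases.

(a) $\alpha=\alpha_1$, and $\hat f$ solves (2) with the norms (3) and $\Omega(t)=\lambda\sum_mt_m$.

(b) $\alpha=\min\{\alpha_2,\alpha_*\}$, and $\hat f$ solves (2) with the norms (3) and $\Omega(t)=\sum_m(\lambda t_m+\gamma r^{-2}t_m^2)$.

(c) $\alpha=\alpha_*$, and $\hat f$ solves (1) with $\lambda_m=\lambda\sqrt r$ and $\gamma_m=r$.

Part (c) is the rate of [1] up to logarithms. We include it so that all three methods are compared under identical conditions.

We have $\alpha_1<\alpha_*$ for all $\tau\in(0,1)$, and $\alpha_2<\alpha_*$ exactly when $\tau<1/2$. For fixed $s\ge3$, sufficiently large fixed $c_0$, and $\sqrt n\le M\le n^{O(1)}$, the two theorems therefore give the table in Section 1 and the threshold $\tau=1/2$.

## 4 Conclusion

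The constraint in (1) cannot be dropped without a polynomial loss in the worst case, whichever norm rule replaces the square-root penalty. A more general admissible penalty repairs the loss exactly when $\tau\ge1/2$. We have not determined the logarithmic factors. The lower bounds do not cover nonconvex penalties or norms learned from the labels.

# Appendix

The lower bounds are proved in three steps. First, we construct a distribution with a strong component, a weak component at a corner of the risk, and many inactive kernels. Second, we show that the empirical subgradient moves very little near the target. Third, we apply the optimality conditions to the three kinds of kernel and obtain incompatible requirements on one ratio of eigenvalues. The upper bounds follow from the curvature of the norm (3) and a localization argument.

## Appendix A: Proofs

We use the following standard facts. Parts (i)–(iii) follow from Theorems 4.4.5, 4.6.1 and 6.2.1 of [15]. Part (iv) follows from a second-moment bound and McDiarmid's inequality.

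**Lemma 1.**

(i) A $k\times p$ matrix of independent uniform signs has norm at most $C(\sqrt k+\sqrt p+t)$ with probability at least $1-2e^{-t^2}$.

(ii) For $n\ge p$ i.i.d. centered isotropic vectors in $\mathbb R^p$ with bounded sub-Gaussian norm, the empirical second-moment matrix is within $C\sqrt{p/n}$ of the identity with probability at least $1-2e^{-p}$.

(iii) If $B\succeq0$ and $y$ has independent uniform sign entries, then $\frac12\operatorname{tr}B\le y^\top By\le2\operatorname{tr}B$ with probability at least $1-2\exp(-c\operatorname{tr}B/\|B\|)$.

(iv) The average of $n$ i.i.d. Hilbert-valued variables of norm at most $B$ is within $CB(1+\sqrt t)/\sqrt n$ of its mean with probability at least $1-e^{-t}$.

### The construction

Let $\alpha=\alpha_1$ for Theorem 1(a) and $\alpha=\alpha_2$ for Theorem 1(b). Let $d$ be the largest multiple of 4 not exceeding $c'n^{1-\alpha}$, where $c'\in(0,1]$ is fixed at the end of the proof. Put
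$$\delta=\sqrt{d/n},\qquad a=d^{-1/(2\tau)},\qquad w=\delta^2/a.$$
In both cases $\frac{\tau}{1+\tau}<1-\alpha\le\frac{3\tau}{2+4\tau}<\frac12$. Hence, for large $n$,
$$\delta\le w\le n^{-1/4},\qquad d^2\log^3n=o(n).\tag{4}$$

Let $\eta\in(0,1]$ be an absolute constant chosen below. Define integers $J_1\ge J_2$ by $2^{-J_1}\in(\eta\delta/2,\eta\delta]$ and $2^{-J_2}\in(w/2,w]$. For $1\le k\le J_1$ set
$$\pi_k=\frac{k^{-2}}{\sum_{i\le J_1}i^{-2}},\qquad q_k=k^22^{-k-1}.$$
Then $q_k\le1$, $q_k2^{-k}\le1/8$ and $2^{-k-2}\le\pi_kq_k\le2^{-k-1}$.

The input is $x=(u,z_1,\dots,z_{4d})$, with $u\in[-2,2]$ and $z_m\in[-1,1]^d$. The kernels are
$$K_0(x,x')=uu',\qquad K_m(x,x')=\sum_{j=1}^dj^{-1/\tau}z_{mj}z'_{mj}\quad(1\le m\le4d).$$
The remaining $M-4d-1$ kernels are zero.

Split $\{1,\dots,4d\}$ into two fixed groups of size $2d$. A configuration is a triple $\omega=(m_1,m_2,j)$, with $m_1,m_2$ in different groups and $j\le d$. Write $G_l$ for the group containing $m_l$, and put $G_0=\emptyset$. Let $\theta^*\in\mathbb R^{4d^2}$ have blocks $\theta^*_{m_1}=e_1$ and $\theta^*_{m_2}=ae_j$, with all other blocks zero.

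Draw the following independently:

- $R\in\{0,1,2\}$ with probabilities $3/4,1/8,1/8$;
- a level $L\sim\pi$;
- uniform vectors $\zeta_m\in\{\pm1\}^d$ and a uniform label $Y\in\{\pm1\}$.

If $R=0$, let $V$ be an independent uniform sign. Otherwise let $V=1-q_L2^{-L}\mathbf 1\{L<J_R\}$. The input is $X=(U,Z)$, where
$$Z_m=\mathbf 1\{m\in G_R\}\,q_L\zeta_m,\qquad U=YV-\langle\theta^*,Z\rangle.$$
The law of $Z$ does not depend on $\omega$, and $Y$ is independent of $Z$. Also $\mathbb EZZ^\top=\rho I$ with $1/256\le\rho\le1/8$.

Let $f^*(x)=u+\langle\theta^*,z\rangle$. It has three components, each of RKHS norm at most one. Every $f$ in the model can be written as
$$f(x)=(1+b)u+\langle\theta,z\rangle,\qquad h:=\theta-(1+b)\theta^*.$$
Then $Yf(X)=V+\Delta$, where $\Delta=bV+Y\langle h,Z\rangle$. A superscript $(l)$ denotes restriction to the blocks in $G_l$.

**Lemma 2.** For an absolute constant $c>0$,
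$$\mathcal E(f)-\mathcal E(f^*)\ge c\big(|b|+\min\{\|h\|^2,\|h\|\}+w\|h^{(2)}\|\big).\tag{5}$$
Conditions A–C hold with $s=3$ and with $c_0$ depending only on $\tau$.

*Proof.* We have $\mathbb E[V;R\ne0]\in[7/32,1/4]$. Let $\chi=1$ except on $\{R=0,V=1\}$, where we set $\chi=1-\frac83\mathbb E[V;R\neq0]\in[1/3,5/12]$. Then $\mathbb E[\chi V]=0$, so $\mathbb E[\chi\Delta]=0$. Since $V\le1$, the excess risk is the expectation of
$$D=(1-V-\Delta)_+-(1-V)+\chi\Delta\ge0.$$

On $\{R=0,V=1\}$, which has probability $3/8$, we have $D\ge|b|/3$. On $\{R\ne0\}$ we have $D=(\Delta-1+V)_+\ge(Y\langle h,Z\rangle-1+V)_+-|b|$. Keeping a quarter of the contribution of $\{R\ne0\}$ gives
$$\mathbb ED\ge\frac{|b|}{16}+\frac1{32}\sum_{l=1}^2\sum_{k=1}^{J_1}\pi_kq_k\,\mathbb E\big(\langle h^{(l)},\zeta^{(l)}\rangle-2^{-k}\mathbf 1\{k<J_l\}\big)_+.$$

Put $H=\|h^{(l)}\|$. By symmetry and the Paley–Zygmund inequality, $\langle h^{(l)},\zeta^{(l)}\rangle\ge H/2$ with probability at least $3/32$. The last expectation is therefore at least $cH$ whenever $k\ge J_l$ or $2^{-k}\le H/4$. The smallest such $k$ satisfies $2^{-k}\ge c\max\{2^{-J_l},\min(H,1)\}$. This proves (5).

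Since $\|f-f^*\|_2^2=b^2\mathbb EV^2+\rho\|h\|^2$ and $3/4\le\mathbb EV^2\le1$, Condition A follows. The squared $L_2$ norms of the components of $f-f^*$ sum to $b^2\mathbb EU^2+\rho\|h+b\theta^*\|^2\le C\|f-f^*\|_2^2$, which gives Condition C.

For $g=\langle\theta_m,z_m\rangle\ne0$ and any integer $k\ge1$,
$$\|g\|_\infty\le\sum_j|\theta_{mj}|\le\sqrt k\,\|\theta_m\|+C_\tau k^{1/2-1/(2\tau)}\|g\|_{K_m}.$$
Taking $k=\lceil(\|g\|_{K_m}/\|\theta_m\|)^{2\tau}\rceil$ gives Condition B, because $\|g\|_2=\sqrt\rho\|\theta_m\|$. For $K_0$, Condition B follows from $\mathbb EU^2\ge3/4$. ∎

Put $\xi=\frac1n\sum_iY_iZ_i$. For fixed $b$, every subgradient of $\theta\mapsto\mathcal E_n(f)$ has the form $-\hat\xi$, where
$$\hat\xi=\frac1n\sum_i\chi_iY_iZ_i,\qquad\chi_i\in[0,1],\qquad\chi_i=1\text{ if }Y_if(X_i)<1.\tag{6}$$

The next proposition is proved in Appendix B.

**Proposition 1.** There is an absolute constant $C_*$, independent of $\eta$ and $c'$, with the following property. With probability tending to one, uniformly in $\omega$, every $f$ with $\|h\|\le2^{-J_1}$ and $|b|\le4^{-J_1-1}$ and every $\hat\xi$ in (6) satisfy
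$$\|\hat\xi^{(l)}-\xi^{(l)}\|\le C_*2^{-J_l},\qquad l=1,2.$$

### Proof of Theorem 1.

**Choice of the configuration.** For $m\ge1$, the norm rule determines a $d\times d$ matrix $A_m\succeq0$. Its range is the chosen subspace, and on that range $\|\theta_m\|_{(m)}^2=\langle\theta_m,A_m^+\theta_m\rangle$, where $A_m^+$ is the pseudo-inverse. These matrices are functions of $(Z_i)_{i\le n}$ alone.

Let $F_m$ be the span of $d/4$ leading eigenvectors of $A_m$, and let $\sigma_m$ be its $(d/4)$-th largest eigenvalue. In each group, call the $d$ blocks with smallest $\|A_m\|$ light and the other $d$ heavy. Write $\Pi_E$ for the orthogonal projection onto $E$.

Draw $\omega$ uniformly. It is independent of $(Z_i)$. With conditional probability at least $1/16$,
$$m_1\text{ is light},\qquad\sigma_{m_2}\le\sigma_{m_1},\qquad\|\Pi_{F_{m_2}}e_j\|^2\le1/2.\tag{7}$$
Indeed, both blocks are light with probability $1/4$. Given the unordered pair, the required order has probability at least $1/2$. The last inequality has probability at least $1/2$ by Markov's inequality, since its left side averages to $1/4$ over $j$.

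Write $A=A_{m_1}$, $\sigma=\sigma_{m_1}$ and $\bar\sigma=\|A\|$.

**The noise.** Consider two subspaces of $\mathbb R^{4d^2}$, both supported on $G_1$. Let $E_0$ be spanned by one leading unit eigenvector $v_m$ from each heavy block of $G_1$. Inside block $m_1$, let
$$E_1=\{v\in F_{m_1}:\langle A^+v,e_1\rangle=0\}.$$
Then $\dim E_0=d$ and $\dim E_1\ge d/4-1$, and neither space depends on the labels.

By Lemma 1(ii) and (4), the eigenvalues of $\frac1n\sum_iZ_iZ_i^\top$ lie in $[\rho/2,2\rho]$ with probability tending to one. For a label-independent subspace $E$, $\|\Pi_E\xi\|^2$ is then a quadratic form in the labels with $\dim E$ nonzero eigenvalues, all in $[\rho/(2n),2\rho/n]$. Lemma 1(iii) and a union bound give, with probability tending to one,
$$\min\{\|\Pi_{E_0}\xi\|,\|\Pi_{E_1}\xi\|\}\ge c_*\delta,\qquad\max_m\|\xi_m\|\le\delta,\tag{8}$$
where $c_*\in(0,1]$ is absolute. Fix $\eta=c_*/(C_*+1)$.

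By averaging, for large $n$ there is a fixed $\omega$ for which (7), (8) and the event of Proposition 1 hold together with probability at least $1/20$. We work on this event. The rest of the argument is deterministic.

**Optimality conditions.** Suppose that, for some admissible $\Omega$, a solution of (2) has excess risk at most $c_1\delta^2$. Denote its parameters by $b,\theta,h$. If the absolute constant $c_1$ is small enough, (5) gives
$$|b|\le4^{-J_1-1},\qquad\|h\|\le2^{-J_1}\le\eta\delta,\qquad\|h^{(2)}\|\le a/10.\tag{9}$$

Freeze $b$. Write $\theta_m=A_m^{1/2}\vartheta_m$ with $\vartheta_m$ in the range of $A_m$, and set $t_m=\|\vartheta_m\|=\|\theta_m\|_{(m)}$. Extend $\Omega$ to all real vectors by taking positive parts of its arguments.

For a finite nondecreasing convex function of finite convex functions, the subgradients of the composition are the sums $\sum_m\mu_ms_m$, where $\mu$ is an outer subgradient and the $s_m$ are inner subgradients [16, Theorem D.4.3.1]. Hence there are $\hat\xi$ as in (6) and a subgradient $\mu\ge0$ of $\Omega$ at $t$ such that $A_m^{1/2}\hat\xi_m\in\mu_m\partial\|\vartheta_m\|$. In particular,
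$$\|A_m^{1/2}\hat\xi_m\|\le\mu_m,\qquad\mu_m\theta_m=t_mA_m\hat\xi_m,\qquad\mu_mt_m=\langle\theta_m,\hat\xi_m\rangle.\tag{10}$$

Apply the subgradient inequality at the vector obtained by exchanging $t_m$ and $t_{m'}$. Since $\Omega$ is symmetric,
$$(\mu_m-\mu_{m'})(t_m-t_{m'})\ge0.\tag{11}$$

Finally, (4), (8), (9) and Proposition 1 give
$$\|\Pi_{E_0}\hat\xi\|,\ \|\Pi_{E_1}\hat\xi\|\ge\eta\delta,\qquad\max_{m\in G_1}\|\hat\xi_m\|\le2\delta,\qquad\|\hat\xi_{m_2}\|\le Cw.\tag{12}$$

**The weak component.** We have $\theta_{m_2}=(1+b)ae_j+h_{m_2}$. By (7) and (9), its norm is at most $2a$, and its projection onto $F_{m_2}^\perp$ has norm at least $a/2$. On $F_{m_2}^\perp$ the eigenvalues of $A_{m_2}$ are at most $\sigma$. Hence $\sigma>0$, and (10) and (12) give
$$t_{m_2}\ge\frac a{2\sqrt\sigma},\qquad\mu_{m_2}\le\frac{Caw}{t_{m_2}}\le Cw\sqrt\sigma.\tag{13}$$

**The inactive components.** By (12), some heavy block $m\in G_1$ has $|\langle v_m,\hat\xi_m\rangle|\ge\eta\delta/\sqrt d=\eta/\sqrt n$. Since $m_1$ is light, this block is inactive and $\|A_m\|\ge\bar\sigma$. By (9), (10) and (12),
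$$\mu_m\ge\eta\sqrt{\bar\sigma/n},\qquad\mu_mt_m=\langle h_m,\hat\xi_m\rangle\le2\delta^2.$$

If $\mu_m>\mu_{m_2}$, then (11) gives $t_m\ge t_{m_2}$, so $\mu_m\le4\delta^2\sqrt\sigma/a=4w\sqrt\sigma$. Otherwise (13) bounds $\mu_m$ directly. In both cases $\mu_m\le Cw\sqrt\sigma$, and therefore
$$\bar\sigma/\sigma\le Cnw^2.\tag{14}$$

**The strong component.** We have $\theta_{m_1}=(1+b)e_1+h_{m_1}$, so $1/2\le\|\theta_{m_1}\|\le2$ and $t_{m_1}\ge1/(2\sqrt{\bar\sigma})$. By (12), there is a unit vector $v\in E_1$ with $\langle v,\hat\xi_{m_1}\rangle\ge\eta\delta$. By (10) and the definition of $E_1$,
$$\eta\delta\,t_{m_1}\le\mu_{m_1}\langle A^+v,\theta_{m_1}\rangle=\mu_{m_1}\langle A^+v,h_{m_1}\rangle\le\mu_{m_1}\eta\delta/\sigma.$$
Thus $\mu_{m_1}\ge\sigma t_{m_1}$. Also $\mu_{m_1}t_{m_1}\le4\delta$ by (10) and (12). It follows that
$$\mu_{m_1}\ge\frac{\sigma}{2\sqrt{\bar\sigma}},\qquad\frac{\sigma}{\bar\sigma}\le16\delta.\tag{15}$$

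**Conclusion.** For a Lasso-type penalty, $\mu_{m_1}=\mu_{m_2}=\lambda$, since both components are nonzero. Then (13) and (15) give $\sigma/\bar\sigma\le Cw^2$. Multiplying by (14), in case (a) we get
$$1\le Cnw^4=Cd^{4+2/\tau}n^{-3}\le C(c')^{4+2/\tau}.$$
In case (b), multiplying (14) by the second inequality of (15) gives
$$1\le Cn\delta w^2=Cd^{5/2+1/\tau}n^{-3/2}\le C(c')^{5/2+1/\tau}.$$

The constants $C$ do not depend on $c'$ or $\Omega$, so both displays are false when $c'$ is small. Every solution under consideration therefore has excess risk greater than $c_1\delta^2=c_1d/n\ge cn^{-\alpha}$. ∎

### Proof of Theorem 2.

Constants may now depend on $\tau$ and $c_0$. In all three cases $1/2<\alpha\le\alpha_*$, so
$$\varepsilon\le r^{1+\tau},\qquad\gamma\le r,\qquad\varepsilon\gamma^{-\tau}=r.$$
The hypothesis $Csr\le1$ lets us make $r/\sqrt\varepsilon$ as small as needed.

For $g\in\mathcal H_m$ and $t>0$, put $|g|_t^2=\|g\|_2^2+t\|g\|_{K_m}^2$. Condition B gives $\|g\|_\infty\le c_0t^{-\tau/2}|g|_t$ and $\|\hat T_m\|\le c_0^{2/\tau}$.

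Let $\mathcal T$ consist of $\gamma$ and the numbers $r,2r,4r,\dots$, up to the first that exceeds $c_0^{2/\tau}$. Then $|\mathcal T|\le C\log M$. Define $\nu=\sqrt{\log M/n}$ and the deterministic norms
$$p_m(g_m)=\inf\Big\{\sum_{t\in\mathcal T}t^{-\tau/2}|g_{m,t}|_t:\ g_m=\sum_{t\in\mathcal T}g_{m,t}\Big\},\qquad p(g)=\sum_mp_m(g_m).$$

**Two concentration events.** The vectors $\phi_{m,t}(x)=t^{\tau/2}(T_m+t)^{-1/2}K_m(x,\cdot)$ have norm at most $c_0$. Apply Lemma 1(iv) to $\gamma^{-\tau}\phi_{m,\gamma}(X_i)^{\otimes2}$ in Hilbert–Schmidt norm. With probability at least $1-M^{-2}$, for every $m$,
$$\big\|(T_m+\gamma)^{-1/2}(\hat T_m-T_m)(T_m+\gamma)^{-1/2}\big\|\le C\gamma^{-\tau}\nu\le Cr/\sqrt\varepsilon\le1/2.$$
Consequently, for all $t\ge\gamma$ and $g\in\mathcal H_m$,
$$\tfrac12|g|_t^2\le\|g\|_n^2+t\|g\|_{K_m}^2\le2|g|_t^2.\tag{16}$$

As for the $\ell_1$-MKL class in [13], the Rademacher supremum over $\{p\le1\}$ is $\max_{m,t}\|\frac1n\sum_i\epsilon_i\phi_{m,t}(X_i)\|_{K_m}$, where the $\epsilon_i$ are independent signs. By Lemma 1(iv), its expectation is at most $C\nu$. Also $\|g\|_\infty\le c_0p(g)$. Symmetrization, contraction and McDiarmid's inequality show that, for each fixed $B>0$, with probability at least $1-M^{-2}$,
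$$\sup_{p(g)\le B}\big|(\mathcal E_n-\mathcal E)(f^*+g)-(\mathcal E_n-\mathcal E)(f^*)\big|\le C_1\nu B.\tag{17}$$

**Inactive kernels.** Write $P_m$ for the penalty on component $m$. Write $N(g)$ for the norm (3), so that $N(g)^2=\langle g,\varphi(\hat T_m)g\rangle_{K_m}$ with $\varphi(t)=r^2+\varepsilon t^{1-\tau}$. On the spectrum of $\hat T_m$,
$$r^2\le\varphi(t)\le2r^2\ \ (t\le r),\qquad\varphi(t)\le\min\{2rt,C\varepsilon\}\ \ (t>r).\tag{18}$$

Split $g\in\mathcal H_m$ along the spectral bands $[0,r],(r,2r],(2r,4r],\dots$ of $\hat T_m$. Let $g_t$ be the piece whose band has right endpoint $t$. By (16), $|g_t|_t^2\le4t\|g_t\|_{K_m}^2$. Moreover $N(g_t)^2\ge\frac12\varepsilon t^{1-\tau}\|g_t\|_{K_m}^2$.

Cauchy–Schwarz over the bands gives $\nu p_m(g)\le C\nu\sqrt{|\mathcal T|/\varepsilon}\,N(g)\le CN(g)$. In all three cases $P_m\ge\lambda N/\sqrt2$, using (18) in case (c). We may therefore fix $\lambda\ge1$ so that
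$$P_m(g)\ge2C_1\nu p_m(g).\tag{19}$$

**Active kernels.** Let $u=f_m^*$. We claim that for any fixed $H>0$, once $r/\sqrt\varepsilon$ is small enough, every feasible $u+g$ satisfies
$$P_m(u+g)-P_m(u)\ge H\sqrt{r\gamma}\,\|g\|_{K_m}-C_2\sqrt r\,\|g\|_n-C_Hr,\tag{20}$$
where $C_2$ does not depend on $H$.

Let a prime and a double prime denote the spectral projections of $\hat T_m$ onto $(r,\infty)$ and $[0,r]$. Put $y_1=N((u+g)')$ and $y_2=N((u+g)'')$. By (18), $\|u\|_{K_m}\le1$ and $\|g'\|_{K_m}\le\|g\|_n/\sqrt r$,
$$N(u)\le y_1+\sqrt{2r}\,\|g\|_n+\sqrt2\,r,$$
$$y_1\le C\sqrt\varepsilon+\sqrt{2r}\,\|g\|_n,\qquad y_2\ge r\|g\|_{K_m}-\sqrt r\,\|g\|_n-r.$$
For $\beta\in[0,1]$, Cauchy–Schwarz gives $N(u+g)=\sqrt{y_1^2+y_2^2}\ge(1-\beta^2)y_1+\beta y_2$. Hence
$$N(u+g)-N(u)\ge\beta r\|g\|_{K_m}-C\beta^2\sqrt\varepsilon-4\sqrt r\,\|g\|_n-3r.\tag{21}$$

In case (a), $\gamma\sqrt\varepsilon=r^2$. Take $\beta=H\sqrt{\gamma/r}$, which is at most one because $\gamma/r=r/\sqrt\varepsilon$ is small. Then $\beta^2\sqrt\varepsilon=H^2r$, and (20) follows.

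In case (b), put $\psi=\gamma r^{-2}\varphi$. If $\tau\le1/2$, then $\gamma\varepsilon=r^{5/2}$ and $\psi(t)=\gamma+\sqrt r\,t^{1-\tau}$. If $\tau\ge1/2$, then $\gamma=r$ and $\psi(t)=r+r^\tau t^{1-\tau}$. Either way, $\gamma\le\psi(t)\le2\gamma+C\sqrt{rt}$ on the spectrum. The increment of the quadratic part of $P_m$ is therefore
$$\langle g,\psi(\hat T_m)g\rangle_{K_m}+2\langle u,\psi(\hat T_m)g\rangle_{K_m}\ge\gamma\|g\|_{K_m}^2-4\gamma\|g\|_{K_m}-C\sqrt r\,\|g\|_n.$$
Now use $\gamma\|g\|_{K_m}^2\ge(H+4)\sqrt{r\gamma}\|g\|_{K_m}-(H+4)^2r/4$ and $\gamma\le\sqrt{r\gamma}$. Adding $\lambda$ times (21) with $\beta=0$ gives (20).

In case (c), $\gamma=r$ and $\|g\|_{K_m}\le2$, so (20) follows from the triangle inequality. This proves the claim.

We have $\|g\|_n\le\sqrt2|g|_\gamma$, $\sqrt\gamma\|g\|_{K_m}\ge|g|_\gamma-\|g\|_2$ and $\nu p_m(g)\le\sqrt r\,|g|_\gamma$. Take $H=\sqrt2C_2+2C_1$. Summing (19) over $m\notin S$ and (20) over $m\in S$, and using Condition C, we obtain for every feasible $f^*+g$
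$$\sum_m\big(P_m(f_m^*+g_m)-P_m(f_m^*)\big)\ge2C_1\nu p(g)-C\sqrt{sr}\,\|g\|_2-Csr.\tag{22}$$

**Localization.** We use the convexity argument of [14]. Define
$$Q(g)=\mathcal E(f^*+g)-\mathcal E(f^*)+2C_1\nu p(g).$$
Let $z=C_3sr$. The hypothesis $Csr\le1$ ensures $c_0z<1$. Apply (17) with $B=z/(2C_1\nu)$.

Suppose $Q(\hat f-f^*)>z$. Choose $g$ on the segment from $0$ to $\hat f-f^*$ with $Q(g)=z$. Then $p(g)\le B$, and $\|g\|_2^2\le c_0z$ by Condition A. By convexity, $f^*+g$ is feasible and its penalized empirical risk is at most that of $f^*$. Hence (17) and (22) give
$$z\le z/2+C\sqrt{sr\,z}+Csr.$$
This is false when $C_3$ is large. Therefore $\mathcal E(\hat f)-\mathcal E(f^*)\le Q(\hat f-f^*)\le C_3sr$. ∎

## Appendix B: Proof of Proposition 1.

Let $I_{l,k}=\{i:R_i=l,\ L_i=k\}$ and $n_k=\pi_kn$. Since $J_1=O(\log n)$, (4) gives $n_k\ge n/(2J_1^2)\ge d^2$ for large $n$. We have $\mathbb E|I_{l,k}|=n_k/8$. By Chernoff's bound, $|I_{l,k}|\le n_k$ for all $l,k$ with probability tending to one. Condition on such index sets.

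The set $I_{l,k}$ has at most $(en_k/i)^i\le\exp(2\sqrt{in_k})$ subsets of size $i$. Apply Lemma 1(i) to each, with $t^2=d^2+3\sqrt{in_k}$. A union bound shows that, except with probability $CJ_1e^{-d^2}$,
$$\sum_{i\in I}\langle v,\zeta_i^{(l)}\rangle^2\le C\big(d^2+\sqrt{|I|\,n_k}\big)\|v\|^2\quad\text{for all }l,k,\ I\subseteq I_{l,k},\ v.\tag{23}$$
In particular, the sum over all of $I_{l,k}$ is at most $Cn_k\|v\|^2$.

Fix $l$, a unit vector $v$, and $f,\hat\xi$ as in the statement. By (6),
$$\big|\langle v,\hat\xi^{(l)}-\xi^{(l)}\rangle\big|\le\sum_{k=1}^{J_1}W_k,\qquad W_k=\frac{q_k}n\sum_{i\in I_{l,k},\ \chi_i<1}\big|\langle v,\zeta_i^{(l)}\rangle\big|.$$

For $k\ge J_l$, Cauchy–Schwarz and (23) give $W_k\le Cq_k\pi_k\le C2^{-k}$. These levels contribute at most $C2^{-J_l}$ in total.

For $k<J_l$, let $I=\{i\in I_{l,k}:\chi_i<1\}$. Each $i\in I$ has $\Delta_i\ge1-V_i=q_k2^{-k}$. Since $|b|\le4^{-J_1-1}\le q_k2^{-k-1}$, this forces
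$$\big|\langle h^{(l)},\zeta_i^{(l)}\rangle\big|\ge2^{-k-1}.$$
By (23) and $\|h\|\le2^{-J_1}$, it follows that $|I|\le C4^{k-J_1}n_k$. Now use $q_k2^{k+1}=k^2$, Cauchy–Schwarz, (23) on $I$, and $k^2n_k\le n$:
$$W_k\le\frac{k^2}n\sum_{i\in I}\big|\langle h^{(l)},\zeta_i^{(l)}\rangle\big|\,\big|\langle v,\zeta_i^{(l)}\rangle\big|\le C2^{-J_1}\Big(\frac{k^2d^2}n+2^{k-J_1}\Big).$$

By (4), $J_1^3d^2/n\le1$ for large $n$. These levels therefore contribute at most $C2^{-J_1}\le C2^{-J_l}$. All constants are absolute, and taking the supremum over $v$ proves the proposition. ∎
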